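# Robust Nash equilibria in large Gaussian games: A sharp threshold between uniqueness and exponential multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$-person polymatrix games with $n$ pure strategies per player and independent standard normal costs. Each player guards against all errors in his cost matrix of Frobenius norm at most $\rho$, where the radius $\rho$ is common to the players. Let $N\ge2$ be fixed, $n\to\infty$ and $\rho/\sqrt n\to r<\infty$. We prove that, with probability tending to one, the robust Nash equilibrium is unique if $r>1/\sqrt2$, whereas there are exponentially many robust Nash equilibria if $0\le r<1/\sqrt2$. The uniqueness result does not rely on monotonicity. The multiplicity result includes $\rho=0$, and so shows that a Gaussian bimatrix game has exponentially many ordinary Nash equilibria with probability tending to one, and not only on average.

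## 1 Introduction

Non-cooperative game theory predicts the behavior of competing decision makers by an equilibrium. Such a prediction is of limited use if the players do not know their costs exactly, or if the game has many equilibria. Aghassi and Bertsimas [1] and Hayashi, Yamashita and Fukushima [9] addressed the first difficulty by letting each player minimize his worst cost over an uncertainty set. The outcome is called a robust Nash equilibrium. This paper concerns the effect of such uncertainty on the second difficulty.

Nishimura, Hayashi and Fukushima [13] developed the theory for $N$-person games; see also [14]. They proved uniqueness under conditions that make the game strictly monotone, and left the weakening of those conditions as an open issue. For Frobenius-norm uncertainty, their theorem needs the nominal game to be monotone already. Yet in one of their experiments the three equilibria of a game reduce to one computed equilibrium as the uncertainty grows. This raises the question of how much uncertainty makes the equilibrium of a typical game unique.

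Without uncertainty, McLennan and Berg [12] showed that the *expected* number of Nash equilibria of an $n\times n$ Gaussian bimatrix game is $\exp((0.2816\ldots+o(1))n)$. An expectation may be dominated by rare games, so this gives no lower bound for a typical game. The typical number was studied by Berg and Weigt [3] with the non-rigorous replica method.

Physicists have also predicted transitions in related models with quadratic self-interaction [5, 8, 15], which occur when half of the strategies or species survive. For Lotka–Volterra systems, the replica calculation of Ros et al. [16] finds that typical and mean counts differ overall but agree for a special family of equilibria. Rigorous results for other random systems include mean counts by the Kac–Rice formula [7, 20] and second moment theorems for isotropic fields on spheres [10, 18].

In this paper, we answer the question for polymatrix games with a fixed number of players, $n$ strategies per player and independent standard normal costs. Each player's uncertainty set is one Frobenius ball of the common radius $\rho$. If $\rho/\sqrt n\to r<\infty$, the following hold with probability tending to one.

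- If $r>1/\sqrt2$, there is exactly one robust Nash equilibrium (Theorem 3.5).
- If $0\le r<1/\sqrt2$, there are at least $e^{cn}$ robust Nash equilibria, where $c=c(N,r)>0$ (Theorem 5.3).

The critical radius is only a fraction of order $n^{-1/2}$ of the Frobenius norm of a cost matrix. A vanishing relative uncertainty therefore replaces exponentially many equilibria by one. To our knowledge, the second statement is new even for $N=2$ and $\rho=0$.

The uniqueness proof combines the Kac–Rice formula with the characteristic polynomial argument of Bordenave, Chafaï and García-Zelada [4]. The multiplicity proof strengthens a weak second moment bound by concentration, an idea due to Frieze [6]. It treats the rows of the cost matrices one at a time, as Talagrand [19] does for the perceptron. Here the rows impose equations rather than inequalities, and Lemma 4.1 supplies the estimate needed for this. Its constants do not depend on the dimension or on the sparsity of the strategies, which allows us to reach $\rho=0$.

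Section 2 describes the model, and Section 3 proves uniqueness. Section 4 gives a criterion for exponential multiplicity, which is verified in Section 5.

We write $\|\cdot\|$ for the Euclidean or operator norm, $e$ for a vector of ones, and $z_+$ for the positive part of $z$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\varphi_\sigma$ is the density of $N(0,\sigma^2)$. The density of a standard normal pair with correlation $q$ is
$$\psi_q(y,y')=\frac1{2\pi\sqrt{1-q^2}}\exp\Big(-\frac{(y+y')^2}{4(1+q)}-\frac{(y-y')^2}{4(1-q)}\Big).\tag{1.1}$$
The positive constants $C,c$ do not depend on $n$ and may change from line to line. Estimates are asserted for large $n$, and "w.h.p." means with probability tending to one.

## 2 Robust Nash equilibrium in a Gaussian game

Player $i\in\{1,\dots,N\}$ chooses $x^i$ from $\Delta:=\{y\in\mathbb R^n\mid y\ge0,\ e^\top y=1\}$. His nominal cost is $(x^i)^\top A_ix^{-i}$, where $x^{-i}=(x^j)_{j\ne i}$ and $A_i=[A_{ij}]_{j\ne i}\in\mathbb R^{n\times(N-1)n}$. His worst cost is
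$$\tilde f_i(x)=\max_{\|\delta A\|_F\le\rho}(x^i)^\top(A_i+\delta A)x^{-i}=(x^i)^\top A_ix^{-i}+\rho\|x^i\|\|x^{-i}\|.$$
A *robust Nash equilibrium* is a Nash equilibrium for the costs $\tilde f_i$. At least one exists by [13, Theorem 3.2]. For $N=2$ this is the model of [13, Section 5.2] with only bilinear costs. For $N\ge3$ we use one ball per player, whereas that section uses one per block $A_{ij}$.

We make the following assumption throughout.

**Assumption 1.** *The number $N\ge2$ is fixed, the entries of $A_1,\dots,A_N$ are independent standard normal variables, and $\rho=\rho_n\ge0$ satisfies $\rho/\sqrt n\to r\in[0,\infty)$.*

These games need not become monotone when $\rho$ is large. Let $N=2$ and $r>0$, let $e_1$ be a pure strategy, and put $y=(e_1+e/n)/2$, $x=(e_1,y)$ and $x'=(y,e_1)$. The map $F=(\nabla_i\tilde f_i)_i$ satisfies $\langle F(x)-F(x'),x-x'\rangle=-(1/2+o(1))\rho$ w.h.p.

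Put
$$G_i:=-A_i,\qquad v^i:=\frac{x^i}{\|x^i\|},\qquad w^i:=\frac{x^{-i}}{\|x^{-i}\|},\qquad a_{ij}:=\frac{\|x^j\|}{\|x^{-i}\|}\ (j\ne i),\qquad a_{ii}:=0.$$
Then $\sum_ja_{ij}^2=1$. For two profiles $x,x'$ we have
$$\langle w^i,w'^i\rangle=\sum_ja_{ij}a'_{ij}\langle v^j,v'^j\rangle,\qquad\sum_ja_{ij}a'_{ij}\le1,\qquad\|w^i-w'^i\|\le2\sqrt n\|x-x'\|.\tag{2.1}$$

We call $y\in\Delta$ a *best response to* $z\in\mathbb R^n$ if it maximizes $z^\top y-\rho\|y\|$. By the Karush–Kuhn–Tucker conditions, this means that for some $\tau$,
$$z_s-\rho y_s/\|y\|=\tau\ \text{ if }y_s>0,\qquad z_s\le\tau\ \text{ if }y_s=0.\tag{2.2}$$
A profile is a robust Nash equilibrium exactly when each $x^i$ is a best response to $G_iw^i$.

For $\rho>0$, define $\tau(z)$ by $\|(z-\tau(z)e)_+\|=\rho$. Put $u(z):=(z-\tau(z)e)_+$ and $b(z):=u(z)/e^\top u(z)$. Let $S(z)$ be the support of $u(z)$ and $m(z)$ its size. Let $\mathcal K$ be the set of vectors $z$ having a coordinate equal to $\tau(z)$.

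**Lemma 2.1.** *Let $\rho>0$. Then $b(z)$ is the only best response to $z$, the map $b$ is locally Lipschitz, and $\mathcal K$ is a finite union of $C^1$ hypersurfaces. Outside $\mathcal K$, the map $b$ is smooth and $Db=\|b\|B/\rho$, where*
$$B=(I-be^\top)(I-eb^\top)\ \text{ on }\mathbb R^{S(z)},\qquad B=0\ \text{ on the other coordinates}.$$
*The matrix $B$ is the identity on the orthogonal complement of $\{e,b\}$ in $\mathbb R^{S(z)}$. Its nonzero eigenvalues equal $1$, except for at most one, which equals $m(z)\|b\|^2\in[1,n]$.*

*Proof.* Condition (2.2) says that $\rho y/\|y\|=(z-\tau e)_+$. The function $\tau$ is $C^1$ by the implicit function theorem. The set $\{z_s=\tau(z)\}$ is the graph of the corresponding function of the other $n-1$ coordinates.

Outside $\mathcal K$ the support is locally constant. Differentiating $\|u\|=\rho$ gives $d\tau=b^\top dz$, and the formula for $Db$ follows from $e^\top u=\rho/\|b\|$. Finally, $B$ is symmetric, $Be=0$, and $\operatorname{tr}B=m-2+m\|b\|^2$. □

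For $r>0$ and a standard normal variable $\zeta$, define $a$ by $\mathbb E(a+\zeta)_+^2=r^2$. The next lemma locates the threshold.

**Lemma 2.2.** *Let $r>0$. Then $r^2-\Phi(a)$ has the sign of $r-1/\sqrt2$. For fixed $\varepsilon>0$ and $t\ge0$, a standard normal vector $z$ satisfies*
$$\big|\#\{s\mid u_s(z)>t\}/n-\Phi(a-t)\big|\le\varepsilon,\qquad n\|b(z)\|^2\le C$$
*with probability at least $1-e^{-cn}$.*

*Proof.* Integration by parts gives $r^2-\Phi(a)=a\,\mathbb E(a+\zeta)_+$. Moreover, $a$ increases with $r$ and vanishes at $r^2=1/2$.

For fixed $\varepsilon'>0$, Bernstein's inequality applied to $\sum_s(z_s+a\pm\varepsilon')_+^2$ gives $|\tau(z)+a|\le\varepsilon'$ outside an exponentially unlikely event. The first estimate now follows from Hoeffding's inequality. Applying it with $t=1$ gives $e^\top u\ge cn$, and hence the second estimate. □

## 3 Uniqueness of the robust Nash equilibrium

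In this section $r>1/\sqrt2$. We show that the expected number of equilibria tends to one.

Fix $\varepsilon>0$ with $\Phi(a)+\varepsilon<r^2$. Let $\mathcal T$ be the set of $z\notin\mathcal K$ satisfying the two estimates of Lemma 2.2 with $t=0$. There is a constant $\lambda<1$ such that $m(z)\le\lambda^2\rho^2$ on $\mathcal T$.

For $g=(g^1,\dots,g^N)\in\mathbb R^{Nn}$, put $x^j=b(g^j)$ and regard $w^i$ as a function of $g$. The equilibria correspond one-to-one to the zeros of
$$\Psi(g):=\big(g^i-G_iw^i(g)\big)_i.$$
When no $g^j$ lies in $\mathcal K$, we have $D\Psi(g)=I-M(g)$, where the $i$th block row of $M$ is $G_iDw^i$. For fixed $g$, the rows of $M$ are independent centered Gaussian vectors. By Lemma 2.1, those in block $i$ have covariance
$$D_i\big(I-w^i(w^i)^\top\big)D_i,\qquad D_i:=\operatorname{diag}\big(a_{ij}B(g^j)/\rho\big)_{j=1}^N,\tag{3.1}$$
where $w^i$ is padded with zeros in block $i$.

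**Lemma 3.1.** *The expected number of zeros of $\Psi$ in a Borel set $E$ is $\mathbb E\big[|\det(I-M(g))|\,1_{g\in E}\big]$, where $g$ is standard normal and independent of the game.*

*Proof.* For fixed $g$, the vector $\Psi(g)$ has law $N(g,I)$. A compact piece of a $C^1$ hypersurface is covered by $O(t^{1-Nn})$ balls of radius $t$. On an event where the $G_i$ are bounded, each ball contains a zero with probability $O(t^{Nn})$. Letting $t\to0$ shows that almost surely no zero has a component in $\mathcal K$.

On the remaining open set, $\Psi$ is a smooth Gaussian field with nondegenerate values. The Kac–Rice formula [2, Theorem 6.2 and Proposition 6.5] states that the expected number of zeros is the integral of $\mathbb E[|\det D\Psi(g)|\mid\Psi(g)=0]$ times the density of $\Psi(g)$ at $0$. That density is the standard normal density at $g$. The conditioning has no effect, because $(w^i)^\top Dw^i=0$ makes $G_iDw^i$ independent of $G_iw^i$. □

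For $t\ge0$, define $H_t(m):=\sum_{k=0}^m\frac{m!}{(m-k)!}(t/\rho)^{2k}$.

**Lemma 3.2.** *For fixed $g$ with no component in $\mathcal K$, and for $\zeta\in\mathbb C$,*
$$\mathbb E\det(I-\zeta M)=1,\qquad\mathbb E|\det(I-\zeta M)|^2\le\prod_jn^2\|x^j\|^4H_{|\zeta|}(m(g^j)).$$

*Proof.* The determinant is affine in each of the independent centered rows, which gives the first assertion. By Jensen's inequality, its second moment does not decrease when the covariance (3.1) is increased to $D_i^2$.

After this change, conjugate by a block diagonal orthogonal matrix that diagonalizes each $B(g^j)$. The entries become independent. The entry in row $\alpha$ of block $i$ and column $\beta$ of block $j$ has variance $V_{\alpha\beta}=a_{ij}^2d_\beta^2/\rho^2$, where $d_\beta$ is an eigenvalue of $B(g^j)$. Distinct monomials of the determinant are orthogonal, so the second moment is
$$\sum_T|\zeta|^{2|T|}\sum_{\pi\in\operatorname{Sym}(T)}\prod_{\alpha\in T}V_{\alpha,\pi(\alpha)},$$
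where $T$ runs over all sets of indices.

Suppose that $T$ has $k_j$ indices in block $j$. The map sending $\alpha$ to the block of $\pi(\alpha)$ determines $\pi$ up to $\prod_jk_j!$ choices. Since $\sum_ja_{ij}^2=1$, summing over all such maps bounds the inner sum by $\prod_jk_j!\prod_{\beta\in T}d_\beta^2/\rho^2$. Summing over $T$ with the eigenvalues from Lemma 2.1 gives the result. □

For unusually large supports, $H_1(m)$ is exponentially large. The next lemma shows that such supports are rare enough throughout the range $r>1/\sqrt2$.

**Lemma 3.3.** *For standard normal $g$, we have $\mathbb E\big[|\det(I-M(g))|\,1_{g\notin\mathcal T^N}\big]\le e^{-cn}$.*

*Proof.* The $g^j$ are independent, and $H_1(m(z))$ is bounded on $\mathcal T$. By Lemma 3.2, it suffices to prove $\mathbb E[H_1(m(z))^{1/2}1_{z\notin\mathcal T}]\le e^{-cn}$.

If $m\le(1+\eta)\rho^2$, then $H_1(m)\le(n+1)(1+\eta)^n$. For a small fixed $\eta>0$, these values contribute at most $e^{-cn}$ by Lemma 2.2.

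Now let $(1+\eta)\rho^2<m\le n$ and $\beta:=\rho/\sqrt m$. On the support write $z=\rho U+\tau e$, where $U$ is a positive unit vector in $\mathbb R^m$. The volume element is $\rho^{m-1}(e^\top U)\,dU\,d\tau$. We have $H_1(m)\le m!\rho^{-2m}e^{\rho^2}$. By Stirling's formula, the area of the unit sphere is at most $n^C(2\pi)^{m/2}/\sqrt{m!}$. Therefore
$$\mathbb P(m(z)=m)H_1(m)^{1/2}\le n^C\binom nm\int\Phi(\tau)^{n-m}e^{-m\tau^2/2}\,\mathbb E\big[1_{U>0}e^{-\tau\rho e^\top U}\big]d\tau,$$
where $U$ is uniform on the sphere.

Write a standard normal vector in $\mathbb R^m$ as $y=\|y\|U$. The events $\|y\|\le\sqrt m$ and $\|y\|\ge\sqrt m$ are independent of $U$ and have probabilities bounded below. Using the first for $\tau\ge0$ and the second for $\tau<0$, we get
$$\mathbb E\big[1_{U>0}e^{-\tau\rho e^\top U}\big]\le C\,\mathbb E\big[1_{y>0}e^{-\tau\beta e^\top y}\big]=Ce^{m\beta^2\tau^2/2}\Phi(-\beta\tau)^m.$$
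It remains to bound
$$\int J(\tau)e^{-m(1-\beta^2)\tau^2/2}d\tau,\qquad J(\tau):=\binom nm\Phi(\tau)^{n-m}\Phi(-\beta\tau)^m.\tag{3.2}$$

Note that $m/n\ge r^2>1/2$ and $\beta m\ge\rho^2>n-m$. Log-concavity gives $\Phi(t)\le\frac12\exp(t\sqrt{2/\pi})$ for all $t$. Hence $J(\tau)\le\binom nm2^{-n}\le e^{-cn}$ for $\tau\ge0$.

For $\tau<0$, the value $J(\tau)$ is at most the probability that a binomial variable with parameters $n$ and $\Phi(-\tau)$ equals $m$. Choose $t_0>0$ with $\Phi(t_0)<r^2$. Then $J\le e^{-cn}$ on $[-t_0,0]$, and $J\le1$ on $(-\infty,-t_0)$. Since $1-\beta^2\ge\eta/(1+\eta)$, the integral (3.2) is at most $e^{-cn}$. Summing over $m$ completes the proof. □

**Lemma 3.4.** *Uniformly in $g\in\mathcal T^N$, we have $\mathbb P(\det(I-M(g))\le0)\to0$.*

*Proof.* We follow the method of [4]. Take any sequence of points $g\in\mathcal T^N$. We first show that, for fixed $k$,
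$$\limsup_n\mathbb E(\operatorname{tr}M^k)^2\le(kN+N^2)\lambda^{2k}.\tag{3.3}$$

In each $\mathbb R^{S(g^j)}$, choose an orthonormal basis in which at most two vectors, called special, span $e$ and $x^j$. The covariances (3.1) then have entries $O(1/n)$, and are diagonal except between special indices. Let $V$ be the matrix of variances of the entries of $M$ with nonspecial indices. It is nonnegative, has rank at most $N$, and has row sums at most $\lambda^2$. Thus $\operatorname{tr}V^l\le N\lambda^{2l}$.

Expand $\mathbb E(\operatorname{tr}M^k)^2$ by Wick's formula into pairings of the positions on two $k$-cycles. Paired entries must lie in the same row. So each pairing has $k$ free indices, and each term is $O(n^{-k})$. Terms with a repeated or special index contribute $O(1/n)$.

In the other nonzero terms, paired entries also lie in the same column, so the pairing commutes with the shift along the cycles. There are $k$ such pairings that exchange the cycles, each contributing at most $\operatorname{tr}V^k$. For even $k$ there is one more, which contributes at most $(\operatorname{tr}V^{k/2})^2$. This proves (3.3).

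Fix $R\in(1,1/\lambda)$. By Lemma 3.2, the polynomials $f_n(\zeta)=\det(I-\zeta M)$ have bounded second moments on $|\zeta|\le R$. They are therefore tight as holomorphic functions on $|\zeta|<R$. Let $f$ be a subsequential limit in law.

Near zero, $f_n=\exp(-\sum_k\zeta^k\operatorname{tr}M^k/k)$, so each trace is a fixed polynomial in the Taylor coefficients of $f_n$. The traces thus converge jointly with $f_n$ to real variables $t_k$, and $f=\exp(-\sum_k\zeta^kt_k/k)$ as a power series. By (3.3) and Fatou's lemma, the series in the exponent converges almost surely on $|\zeta|<R$. Hence $f(1)>0$ almost surely, and the assertion follows. □

**Theorem 3.5.** *Suppose that Assumption 1 holds with $r>1/\sqrt2$. Then the expected number of robust Nash equilibria tends to $1$, and w.h.p. the equilibrium is unique. The fraction of pure strategies used by each player tends in probability to $\Phi(a)>1/2$.*

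*Proof.* Let $\mathcal N$ be the number of equilibria, and let $D=\det(I-M(g))$ with $g$ standard normal. Lemmas 3.1 and 3.2 give
$$\mathbb E\mathcal N=\mathbb E|D|=1+2\,\mathbb E(-D)_+.$$
The contribution of $g\notin\mathcal T^N$ to the last term tends to zero by Lemma 3.3. So does that of $g\in\mathcal T^N$, by the Cauchy–Schwarz inequality and Lemmas 3.2 and 3.4. Since $\mathcal N\ge1$, we get $\mathbb P(\mathcal N\ge2)\le\mathbb E\mathcal N-1\to0$. The last assertion follows from Lemmas 3.1 and 3.3, as $\varepsilon$ may be arbitrarily small. □

## 4 A criterion for exponential multiplicity

In this section $\rho\le\sqrt n$. We assign weights to approximate equilibria. We show that the total weight is not too small and that most of it lies near exact equilibria. If pairs of nearby profiles carry very little weight, there must then be many equilibria.

A *configuration* is a pair $\omega=(x,g)$ in which each $x^i$ is a best response to $g^i$, with multiplier $\tau_i$ in (2.2). It is *regular* if the supports of all $x^i$ have a common size $k\ge2$, with $x^i_s\ge n^{-4}$ on the support and $g^i_s\le\tau_i-n^{-4}$ off it. Given $\delta\in(0,1)$, two configurations are *close* if $\langle w^i,w'^i\rangle>1-\delta$ for some $i$.

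Given a constant $\kappa>0$, put $\sigma:=e^{-\kappa n}$ and $\theta:=\sqrt{1-\sigma^2}$. For $\alpha=(i,s)$, let $\xi_\alpha$ be row $s$ of $G_i$ and let $g_\alpha=g^i_s$. For a probability measure $\pi$ on configurations that does not depend on the game, define
$$W(\omega):=\prod_{\alpha=(i,s)}\frac{\varphi_\sigma(g_\alpha-\theta\langle\xi_\alpha,w^i\rangle)}{\varphi(g_\alpha)},\qquad Z:=\int W\,d\pi,\qquad Q:=\iint_{\rm close}W(\omega)W(\omega')\,d\pi\,d\pi.$$
Each factor has mean one, so $\mathbb EZ=1$. Define $W_\alpha$, $Z_\alpha$ and $Q_\alpha$ by omitting the factor $\alpha$.

**Assumption 2.** *There are constants $\delta\in(0,1)$, $c_0\in(0,1]$ and $\kappa\in(0,c_0/12]$, numbers $L=L_n\in[1,\log n]$, and measures $\pi=\pi_n$ with the following properties.*

(a) *$\pi$ is concentrated on regular configurations with $\|g\|_\infty\le L$.*

(b) *$\mathbb EQ\le e^{-c_0n}$, and $\mathbb EQ_\alpha\le e^{-c_0n}$ for all $\alpha$.*

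(c) *$\log\mathbb EZ^2\le\kappa^2n/(C_0L^6)$, where $C_0=C_0(N,\delta)$ is specified in the proof of Lemma 4.2.*

The first lemma says that imposing one more random equation rarely removes much weight.

**Lemma 4.1.** *Let $\mu$ be a probability measure on pairs $(w,\gamma)$, where $w$ is a nonnegative unit vector and $|\gamma|\le L$. Suppose that $(\mu\otimes\mu)(\langle w,w'\rangle>1-\delta)\le\sigma^4$. For a standard normal vector $\xi$, put $Y(\xi):=\int\varphi_\sigma(\gamma-\theta\langle\xi,w\rangle)\,d\mu$. Then, for $n\ge n_0(\delta,\kappa)$,*
$$\mathbb P\big(Y(\xi)<e^{-Cs^3}\big)\le Ce^{-s}\qquad(1\le L\le s\le\log^2n),$$
*where $C$ depends only on $\delta$.*

*Proof.* Let $\xi'$ be an independent copy of $\xi$. The process $y(t):=Y(\xi\cos t+\xi'\sin t)$ is stationary and $2\pi$-periodic. Let $\hat y_j$ be its Fourier coefficients. We show that $y$ has a mean that is not too small and is nearly analytic, so that it is small only for few $t$.

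*Step 1: the mean.* Put $h(\xi):=\mu(\langle\xi,w\rangle>2L+2)$ and $K:=\lceil e^{C's^2}\rceil$. A sample of $K$ independent points from $\mu$ has all mutual inner products at most $1-\delta$, except with probability $K^2\sigma^4$. Slepian's inequality compares their inner products with $\xi$ to the variables $\sqrt{1-\delta}\,\zeta_0+\sqrt\delta\,\zeta_l$, where the $\zeta_l$ are independent and standard normal. For large $C'=C'(\delta)$, this gives
$$\mathbb E(1-h)^K\le K^2\sigma^4+\Phi(-s)+\Phi(5s/\sqrt\delta)^K\le Ce^{-s}.$$
Thus $h\ge1/K$ except with probability $Ce^{-s}$.

The amplitude $(\langle\xi,w\rangle^2+\langle\xi',w\rangle^2)^{1/2}$ exceeds $K$ with probability $e^{-K^2/2}$. By Markov's inequality, outside an event of probability $Ce^{-s}$, the amplitude lies in $[2L+2,K]$ on a set of $\mu$-measure at least $1/(2K)$. For each point of this set, $\theta\langle\xi\cos t+\xi'\sin t,w\rangle$ traverses $[\gamma-1,\gamma+1]$ at speed at most $K$. Consequently
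$$\hat y_0\ge1/(8\pi K^2)\ge e^{-Cs^2}.\tag{4.1}$$

*Step 2: analytic approximation.* We have
$$P(t):=\mathbb E\,y(0)y(t)=\iint\psi_{\theta^2\langle w,w'\rangle\cos t}(\gamma,\gamma')\,d\mu\,d\mu,\qquad\mathbb E|\hat y_j|^2=\hat P_j.$$
Write $P=P'+P''$, where $P''$ comes from the pairs with $\langle w,w'\rangle>1-\delta$. Then $|P''|\le\sigma^3$ on the real line.

Choose $d>0$ with $(1-\delta)\cosh3d=1-\delta/2$. By (1.1), the function $P'$ is holomorphic and bounded by $C$ on $|\operatorname{Im}t|\le3d$. Hence $|\hat P'_j|\le Ce^{-3d|j|}$.

Put $T:=\lfloor d^{-1}\log(1/\sigma)\rfloor$ and $f(t):=\sum_{|j|\le T}\hat y_je^{\mathrm ijt}$. For $|j|\le T$ we obtain $\mathbb E|\hat y_j|^2\le Ce^{-3d|j|}$. Therefore
$$\mathbb E\sup_{|\operatorname{Im}t|\le d}|f(t)|\le C,\qquad\mathbb E|y(0)-f(0)|^2=P(0)-\sum_{|j|\le T}\hat P_j\le C(T+1)\sigma^3\le C\sigma^2.\tag{4.2}$$

*Step 3: small values.* We use the following minimum modulus theorem [11, Chapter I, Theorem 11]. If $F$ is holomorphic on $|t|\le6R$, $F(0)=1$, $|F|\le e^A$ and $0<\eta<1$, then $\log|F|\ge-(4+\log(1/\eta))A$ on $|t|\le R$ outside discs whose radii sum to at most $4\eta R$.

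Except with probability $Ce^{-s}$, we have $|f|\le e^s$ on the strip, and (4.1) gives a real point where $|f|\ge e^{-Cs^2}$. Starting there, apply the theorem repeatedly with $R=d/6$ and $\eta=1/100$. This yields a bounded number of real points, with consecutive distances in $[R/2,R]$, which span a period and at which $|f|\ge e^{-Cs^2}$.

Apply the theorem again at each of these points with $\eta=e^{-s}$. We find $|f|\ge e^{-Cs^3}$ outside a subset of the period of length $Ce^{-s}$. By stationarity, $\mathbb P(|f(0)|<e^{-Cs^3})\le Ce^{-s}$. The second bound in (4.2) transfers this estimate to $y(0)=Y(\xi)\ge0$. □

In the rest of this section, put $\varepsilon:=2^{-N-6}\kappa$.

**Lemma 4.2.** *Under Assumption 2, we have $Z\ge e^{-2\varepsilon n}$ w.h.p.*

*Proof.* Put $F:=\max(\log Z,-\kappa n)$ and define $F_\alpha$ likewise from $Z_\alpha$. Let $X_\alpha:=F-F_\alpha$, and let $\mathbb E_\alpha$ denote expectation over $\xi_\alpha$ alone. Since $\mathbb E_\alpha Z=Z_\alpha$, we have $\mathbb E_\alpha e^{(X_\alpha)_+}\le2$. Each factor of $W$ is at most $e^{L^2/2}/\sigma$, so $X_\alpha\ge-Cn^2$.

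Suppose that $Q_\alpha\le e^{-c_0n/2}$, which fails with probability at most $e^{-c_0n/2}$. If $Z_\alpha<e^{-\kappa n}$, then $X_\alpha\ge0$. Otherwise $Q_\alpha/Z_\alpha^2\le\sigma^4$. Lemma 4.1 then applies to the law of $(w^i,g_\alpha)$ under $W_\alpha\,d\pi/Z_\alpha$, and $X_\alpha\ge\log Y(\xi_\alpha)$. In both cases, integrating the tails gives
$$\mathbb E_\alpha\big[X_\alpha^2e^{(X_\alpha)_+/2}\big]\le V:=C_1L^6,\tag{4.3}$$
where $C_1=C_1(\delta)\ge1$. Without the condition on $Q_\alpha$, the left side is at most $Cn^4$. We set $C_0:=2^{2N+15}NC_1$, so that Assumption 2(c) reads $\log\mathbb EZ^2\le\varepsilon^2n/(8NV)$.

Order the rows, and let $\mathcal F_\alpha$ be generated by the first $\alpha$ of them. Since $F_\alpha$ does not depend on $\xi_\alpha$, the martingale differences of $F$ are
$$d_\alpha=\mathbb E[X_\alpha\mid\mathcal F_\alpha]-\mathbb E[X_\alpha\mid\mathcal F_{\alpha-1}].$$
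Put $V_\alpha:=\mathbb E[X_\alpha^2e^{(X_\alpha)_+/2}\mid\mathcal F_{\alpha-1}]$. Jensen's inequality and $e^y\le1+y+\frac12y^2e^{y_+}$ give
$$\mathbb E[e^{td_\alpha}\mid\mathcal F_{\alpha-1}]\le e^{t^2V_\alpha/2}\qquad(0\le t\le1/2).$$
By (4.3) and Markov's inequality, $\sum_\alpha V_\alpha\le2NnV$ except with probability $n^Ce^{-c_0n/2}$. The exponential supermartingale with $t=\varepsilon/(2NV)$ now yields
$$\mathbb P(F\ge\mathbb EF+\varepsilon n)\le e^{-\varepsilon^2n/(4NV)}+n^Ce^{-c_0n/2}.$$

On the other hand, the Paley–Zygmund inequality gives $\mathbb P(Z\ge1/2)\ge\frac14e^{-\varepsilon^2n/(8NV)}$, which is larger. Hence $\mathbb EF\ge-\varepsilon n-\log2$. Moreover, $\operatorname{Var}F\le\sum_\alpha\mathbb EX_\alpha^2=O(nV)=o(n^2)$. Thus $F\ge-2\varepsilon n>-\kappa n$ w.h.p., which proves the lemma. □

Call a configuration $(x,g)$ *good* if the game has a robust Nash equilibrium within distance $\sqrt\sigma$ of $x$.

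**Lemma 4.3.** *Let $\kappa\le1$. Every regular configuration $\omega$ with $\|g\|_\infty\le\log n$ satisfies $\mathbb E[W(\omega)1_{\omega\text{ not good}}]\le e^{-4\varepsilon n}$.*

*Proof.* We work under the law of the game that has density $W(\omega)$ with respect to the original law. Then $G_iw^i$ has law $N(\theta g^i,\sigma^2I)$, and the restriction of $G_i$ to $(w^i)^\perp$ keeps its original law. Except with probability $e^{-n}$, we have $\|G_iw^i-g^i\|\le n\sigma$ and $\|G_i\|\le n$ for all $i$.

Let $E_i$ be the $(k-1)$-dimensional space of vectors with sum zero that vanish off the support of $x^i$. Let $\Pi_i$ be the orthogonal projection onto $E_i$. For $h\in\prod_iE_i$, define
$$\Lambda(h):=\Big(\Pi_i\Big[G_iw^i(x+h)-\rho\frac{x^i+h^i}{\|x^i+h^i\|}\Big]\Big)_i.$$
On the event above, $\|\Lambda(0)\|\le Nn\sigma$ by (2.2). The first two derivatives of $\Lambda$ are bounded by $n^C$, because $\|x^i+h^i\|\ge n^{-1/2}$.

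We next bound the inverse of $J:=D\Lambda(0)$. The random part of its $i$th block row is
$$h\mapsto\Pi_iG_i\big(I-w^i(w^i)^\top\big)h^{-i}/\|x^{-i}\|.$$
Since $h^{-i}\perp e$, its distance from the line spanned by $w^i$ is at least $\|h^{-i}\|\langle w^i,e\rangle/\|e\|$. In orthonormal bases, the rows of $J$ are therefore independent Gaussian vectors, and those in block $i$ have covariance at least $(Nn)^{-1}I$ on $\prod_{j\ne i}E_j$.

Thus $J$ has the law of a sum of two independent matrices. One of them consists of independent square blocks with i.i.d. $N(0,1/(Nn))$ entries in the positions $(i,i+1)$, taken modulo $N$. Shift the block columns to put these blocks on the diagonal, and let $J_l$ be the leading submatrix with $l$ block rows and columns.

By [17, Theorem 3.3], if a fixed $d\times d$ matrix is perturbed by i.i.d. $N(0,s^2)$ entries, its inverse has norm at least $t$ with probability at most $2.35\sqrt d/(ts)$. This applies conditionally to $J_1$ and to the Schur complement of $J_{l-1}$ in $J_l$. Except with probability $n^Ce^{-8\varepsilon n}$, all their inverses have norm at most $e^{8\varepsilon n}$. The block inversion formula then gives
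$$1+\|J_l^{-1}\|\le n^Ce^{8\varepsilon n}(1+\|J_{l-1}^{-1}\|)^2,$$
and so $\|J^{-1}\|\le(n^Ce^{8\varepsilon n})^{2^N}\le\sigma^{-1/4}$.

The map $h\mapsto h-J^{-1}\Lambda(h)$ is now a contraction of the ball $\|h\|\le\sqrt\sigma$ into itself. At its fixed point, $x+h$ satisfies the equalities in (2.2) with $z=G_iw^i(x+h)$. The margins $n^{-4}$ preserve positivity on the supports and the inequalities off them. Hence $x+h$ is a robust Nash equilibrium. □

**Proposition 4.4.** *Suppose that Assumptions 1 and 2 hold and $\rho\le\sqrt n$. Then w.h.p. the game has at least $e^{c_0n/3}$ robust Nash equilibria at mutual distances at least $\sqrt\delta/(8\sqrt n)$.*

*Proof.* By Lemmas 4.2 and 4.3 and Markov's inequality, w.h.p. the good configurations have weight at least $\frac12e^{-2\varepsilon n}$ under $W\,d\pi$, and $Q\le e^{-c_0n/2}$.

Let $\mathcal E$ be a maximal set of equilibria whose vectors $w^1$ are at mutual distances at least $\sqrt\delta/4$. Assign each good configuration to a member of $\mathcal E$ whose vector $w^1$ is within $\sqrt\delta/2$ of its own. Configurations assigned to the same member are close. The Cauchy–Schwarz inequality gives $\frac14e^{-4\varepsilon n}\le|\mathcal E|\,Q$, and hence $|\mathcal E|\ge e^{c_0n/3}$. The distance bound follows from (2.1). □

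## 5 Multiplicity of robust Nash equilibria

We verify Assumption 2 for every $r<1/\sqrt2$. Both cases below use the identity
$$\mathbb E\,W(\omega)W(\omega')=\prod_{\alpha=(i,s)}\frac{\psi_{q_i}(g_\alpha,g'_\alpha)}{\varphi(g_\alpha)\varphi(g'_\alpha)},\qquad q_i:=\theta^2\langle w^i,w'^i\rangle\in[0,1-\sigma^2].\tag{5.1}$$
For $W_\alpha$, the factor $\alpha$ is replaced by one.

### 5.1 Radius of order $\sqrt n$

Here we take best responses to Gaussian vectors, which play the role of the special family in [16]. Below the threshold their supports have more than $\rho^2$ elements. The map $z\mapsto u(z)/\rho$ therefore typically enlarges small angles, which makes close pairs unlikely.

**Lemma 5.1.** *If $0<r<1/\sqrt2$, then Assumption 2 holds.*

*Proof.* By Lemma 2.2, there are $t>0$ and $\beta>1$ such that a standard normal vector $z$ satisfies the first of the following conditions w.h.p.:
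$$\#\{s\mid u_s(z)>t\}\ge\beta\rho^2,\qquad\|z\|_\infty\le\log n,\qquad\min_s|z_s-\tau(z)|\ge n^{-2}.\tag{5.2}$$
The second also holds w.h.p. For the third, let $\tau_s$ be the threshold computed without coordinate $s$. A function $\tau\mapsto\|(y-\tau e)_+\|$ has slope at most $-1$ while it is positive. Thus $|z_s-\tau(z)|<n^{-2}$ implies $|z_s-\tau_s|\le2n^{-2}$, which has probability $O(n^{-2})$.

Choose $k$ such that (5.2) and $m(z)=k$ hold together with probability at least $1/(2n)$. Under $\pi$, let the $g^i$ be independent standard normal vectors conditioned on this event, and let $x^i=b(g^i)$. Then Assumption 2(a) holds with $L=\log n$.

Let $\kappa\le1$. By (5.1), $\mathbb EZ^2$ is at most $(2n)^{2N}$ times the integral of $\prod_\alpha\psi_{q_i}(g_\alpha,g'_\alpha)$ over pairs satisfying (5.2). Round $d_i:=1-q_i$ upward to an integer power $\bar d_i$ of $1+1/n$. This divides the pairs into at most $(5n^2)^N$ classes.

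Let $\Sigma_q$ be the covariance matrix of $\psi_q$, whose eigenvalues are $1\pm q$. Within a class,
$$\Sigma_{q_i}\preceq\bar\Sigma_i:=(1+1/n)\Sigma_{1-\bar d_i}\preceq(1+1/n)^2\Sigma_{q_i}.$$
So the integrand is at most $\exp(2N)$ times the density of a law $\bar{\mathbb P}$ under which the pairs $(g^i_s,g'^i_s)$ are independent with laws $N(0,\bar\Sigma_i)$. It follows that $\mathbb EZ^2\le n^C$, which gives (c) for any fixed $\delta$ and $\kappa$.

For (b), consider a close pair and choose $i$ minimizing $d_i$. Then $d_i\le\delta+\sigma^2\le2\delta$. By (2.1), some $j$ has $\langle v^j,v'^j\rangle\ge1-d_i$. With $z=g^j$, $z'=g'^j$ and $D:=\min(\bar d_j,2\delta)$, we obtain
$$\|u(z)-u(z')\|^2\le2D\rho^2.\tag{5.3}$$
It suffices to show that, for each class and each $j$, this event has exponentially small $\bar{\mathbb P}$-probability given any $z$ satisfying (5.2).

Put $T:=\{s\mid u_s(z)>t\}$. Under (5.3), the set $T':=T\cap S(z')$ omits at most $4\delta\rho^2/t^2$ elements of $T$. On $T'$, the vectors $u(z)-u(z')$ and $z-z'$ differ by a constant. Hence the squared distance of $(z-z')_{T'}$ from the constant vectors is at most $2D\rho^2$.

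Given $z$, the coordinates of $z'$ are independent Gaussians of variance at least $\bar d_j(2-\bar d_j)\ge2D(1-\delta)$. Centering a Gaussian vector and decreasing its covariance can only increase the probability of a centered ball, by Anderson's inequality. For a fixed set $T'$, the distance bound therefore has probability at most
$$\mathbb P\big(\chi^2_{|T'|-1}\le\rho^2/(1-\delta)\big).$$

For small $\delta$, we have $|T'|-1\ge(1+\beta)\rho^2/2$ and $1/(1-\delta)\le(3+\beta)/4$. The probability is then at most $e^{-c_1n}$, with $c_1>0$ independent of $\delta$ and $\kappa$. Decreasing $\delta$ makes the number of possible sets $T'$ at most $e^{c_1n/2}$. Thus $\mathbb EQ\le n^Ce^{-c_1n/2}$.

For $Q_\alpha$, one coordinate pair is instead independent and standard normal. Its conditional variance is one, so the same proof applies. We take $c_0=\min(1,c_1/3)$ and $\kappa=c_0/12$. □

### 5.2 Radius of smaller order

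When $\rho=0$, all strategies in use have equal costs, so the vectors $g^i$ cannot be Gaussian. We use instead supports of a small fixed density $p$. Our bound on the second moment is then exponential, but its exponent is much smaller than $p^2$, and this is enough for Assumption 2(c).

**Lemma 5.2.** *If $r=0$, then Assumption 2 holds.*

*Proof.* Let $p>0$ be sufficiently small in terms of $N$. The constants $C,c$ in this proof depend only on $N$. Put
$$k=\lfloor pn\rfloor,\qquad\delta=1/2,\qquad c_0=p,\qquad\kappa=p^{1.01},\qquad L=\log(1/p),$$
and define $\tau$ by $\Phi(-\tau)=p$. The usual normal tail bounds give
$$\tau p\le e^{-\tau^2/2}\le6\tau p,\qquad\tau^2\le2\log(1/p).\tag{5.4}$$

*The measure.* Define $\pi_0$ independently for each player as follows. Choose a uniform $k$-subset $S$. Choose $v$ uniformly among the unit vectors of $\mathbb R^S$ with all coordinates in $[1/(2\sqrt k),2/\sqrt k]$, and put $x=v/e^\top v$. For $s\in S$, put $g_s=\tau+\rho v_s$. For $s\notin S$, let the $g_s$ be independent standard normal variables conditioned to be less than $\tau$.

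Then (2.2) holds. Since $r=0$, we have $g_s\ge\tau$ and $g_s^2\le\tau^2+1$ on $S$. The admissible vectors $v$ occupy a fraction at least $8^{-k}$ of the sphere, as is seen by normalizing a Gaussian vector whose coordinates all lie in $[1,2]$.

Let $\pi$ be $\pi_0$ conditioned on all coordinates $g_s$ off the supports lying in $[-L,\tau-n^{-4}]$. This event has probability at least $e^{-p^3n}$, and $\pi$ satisfies (a). We may therefore integrate (5.1) against $\pi_0\otimes\pi_0$ and multiply the result by $e^{2p^3n}$.

*The factors of (5.1).* Fix the two strategy profiles and integrate the coordinates of $g,g'$ off the supports. For a player with supports $S,S'$ and correlation $q$, there are three kinds of rows.

- If $s\in S\cap S'$, the factor is at most $(1-q^2)^{-1/2}\exp\big(q(\tau^2+1)/(1+q)\big)$, by (1.1).
- If $s\in S\setminus S'$, it is $\Phi\big((\tau-qg_s)/\sqrt{1-q^2}\big)/\Phi(\tau)\le1$. The case $s\in S'\setminus S$ is symmetric.
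- If $s\notin S\cup S'$, it is $1+\chi(q)/\Phi(\tau)^2\le e^{2\chi(q)}$, where $\chi(q)$ is the covariance of $1_{y<\tau}$ and $1_{y'<\tau}$ under $\psi_q$.

We have $\chi(q)\le p$, and $\chi(q)=\int_0^q\psi_t(\tau,\tau)\,dt\le qe^{-\tau^2/(1+q)}$. All three upper bounds in the list are at least one, so the estimates below also cover $W_\alpha$.

Put $l_i:=|S_i\cap S'_i|$ and $\ell:=\max_il_i/k$. By (2.1), $q_i\le\langle w^i,w'^i\rangle\le4\ell$. Also, $\mathbb P(l_i=l)\le\binom klp^l$. If $\ell\le1/100$, then (5.4) shows that the factors of player $i$ have product at most
$$p^{-10\ell l_i}\exp(n\ell p^{1.9}).\tag{5.5}$$

*Case 1: $\ell\le p^{0.6}$.* By (5.5), these pairs contribute at most $\exp(p^{2.15}n)$.

*Case 2: $p^{0.6}<\ell\le1/100$.* For given $(l_1,\dots,l_N)$, the contribution is at most
$$\prod_i\frac{(kp^{0.9})^{l_i}}{l_i!}\exp(\ell k).$$
Each fraction is at most $\exp(kp^{0.9})\le\exp(\ell k)$. For a player with $l_i=\ell k$, it is at most $(3p^{0.3})^{\ell k}$. The product is thus at most one, and this case contributes at most $(k+1)^N$.

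*Case 3: $\ell>1/100$.* This case contains all close pairs. For player $i$, the probability of the value $l_i$ times the product of his factors is at most
$$2^kp^{l_i}e^{l_i(\tau^2+1)/2}e^{2pn}(1-q_i)^{-k/2}\le C^k\tau^{-l_i}(1-q_i)^{-k/2}.$$
Since $a_{ij},a'_{ij}\ge1/(2\sqrt N)$ for $j\ne i$, (2.1) gives $1-q_i\ge c\|v^{i+1}-v'^{i+1}\|^2$, with indices modulo $N$. Together with $1-q_i\ge\sigma^2$, this yields
$$(1-q_i)^{-k/2}\le\sigma^{-2}C^k\|v^{i+1}-v'^{i+1}\|^{-(k-2)}.$$

By Newton's shell theorem, the mean of $\|y-v'\|^{-(k-2)}$ over the unit sphere of $\mathbb R^k$ is at most one for every $y\in\mathbb R^k$. Apply this with $y$ the projection of $v^{i+1}$ onto $\mathbb R^{S'_{i+1}}$. Given the supports, the mean of $\|v^{i+1}-v'^{i+1}\|^{-(k-2)}$ is then at most $8^k$. These variables are independent for different $i$. Hence this case contributes at most
$$(k+1)^N\sigma^{-2N}\big(C\tau^{-1/100}\big)^k\le e^{-2pn},$$
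because $\tau\to\infty$ and $\kappa/p\to0$ as $p\to0$.

Restoring the factor $e^{2p^3n}$, we obtain (b) and $\log\mathbb EZ^2\le p^{2.1}n$. For small $p$ we have $p^{2.1}\le\kappa^2/(C_0L^6)$ and $12\kappa\le c_0$. This completes the proof. □

**Theorem 5.3.** *Suppose that Assumption 1 holds with $0\le r<1/\sqrt2$. Then there is $c=c(N,r)>0$ such that w.h.p. the game has at least $e^{cn}$ robust Nash equilibria at mutual distances at least $c/\sqrt n$.*

*Proof.* Assumption 2 holds by Lemmas 5.1 and 5.2, so Proposition 4.4 applies. □

The separation is of the same order as the norm of the uniform strategy. Taking $\rho=0$ gives the following consequence.

**Corollary 5.4.** *For fixed $N\ge2$, there is $c>0$ such that an $N$-person polymatrix game with $n$ strategies per player and independent standard normal costs has at least $e^{cn}$ Nash equilibria w.h.p. In particular, this holds for $n\times n$ bimatrix games.*

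## 6 Concluding remarks

For Gaussian polymatrix games with a fixed number of players and a common Frobenius radius, we have shown that uniqueness of the robust Nash equilibrium sets in at $\rho\sim\sqrt{n/2}$. Every smaller limiting value of $\rho/\sqrt n$, including zero, gives exponentially many equilibria with high probability.

Several questions remain. We have not treated the critical case $r=1/\sqrt2$, and we have not determined the exact exponential growth rate below it. The proofs use independent Gaussian costs and one uncertainty ball per player. It would be interesting to find the threshold for correlated costs, for unequal radii, and for the blockwise uncertainty sets of [13] when $N\ge3$.
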